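\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\theoremstyle{definition}
\newtheorem{example}{\sc Example}
\newcommand{\cZ}{{\cal Z}}

\begin{document}
\title{More Tales of Huffman:\\ Breaking at Most $k$ Length Restrictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some source words have prescribed code-word lengths, and we may break at
most $k$ of these restrictions. Which should we break to minimize the
expected length of a binary prefix code? We solve this problem exactly,
for every $k$, in $O(N^{11})$ arithmetic steps, where $N$ bounds the
number of words and the prescribed lengths. If breaking a restriction
has an individual integer price and $k \geq 2$ is the budget, then
$N^{O(\log k)}$ steps suffice. With $t$ distinct prices $N^{O(t)}$ steps
suffice for every budget, and under the Strong Exponential Time
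Hypothesis the exponent must grow linearly with $t$. The problem is
NP-hard for prices written in binary, and also for unit prices when code
words are prescribed instead of lengths.
\end{abstract}

\section{Introduction}

Consider a random variable whose $n \geq 2$ values, the source words,
have probabilities $p_1 \geq \cdots \geq p_n>0$. We identify a word with
its index in $I=\{1,\ldots,n\}$. By Kraft's inequality, positive integers
$y_1,\ldots,y_n$ are the code-word lengths of a binary prefix code exactly
when $\sum_i 2^{-y_i} \leq 1$. Huffman's algorithm \cite{Hu52} minimizes
the {\em cost} $\sum_i p_iy_i$ under this condition. Lotker and Vit\'anyi
\cite{LV06} added equality restrictions, which fix the lengths of some of
the words, and gave a cubic algorithm for the best code that obeys all of
them.

We ask for the best code that obeys {\em all but $k$} of them, where the
exceptions are ours to choose. To our knowledge this question has not been
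studied. It arises when a code already in use, such as an instruction set,
must be adapted to new probabilities or new words, and only a few of its
lengths may change. Running the algorithm of \cite{LV06} on every set of
$k$ exceptions takes exponential time when $k$ is large.

We give an algorithm whose running time is a fixed polynomial, whatever
$k$ is (Theorem~\ref{thm.main}). The obstacle is that an optimal code is
no longer sorted. Words that keep their lengths can lie far above or below
their natural levels, and there are exponentially many possibilities for
the space they occupy. We show that two words of an optimal code determine
which words are far out of place, apart from one group of words with
comparable probabilities. The space used by the changed words of that group
is described by a continued fraction with a small numerator. This leaves
polynomially many states for a dynamic program.

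We then determine how far the result extends. For restrictions with
individual prices, Theorems~\ref{thm.main} and~\ref{thm.quasi} give upper
bounds and Theorem~\ref{thm.price} gives lower bounds. If code words are
prescribed rather than lengths, the problem is NP-hard
(Theorem~\ref{thm.words}). We have not tried to minimize the exponents,
and we leave open whether arbitrary prices can be handled in time
polynomial in the input size and the budget.

Formally, each word $i$ has a restriction $l_i$, which is a positive
integer or the symbol $\perp$ for ``unrestricted''. Let
$L=\{i: l_i \neq \perp\}$. Each $i \in L$ has a {\em price} $w_i$, a
positive integer or $\infty$. For a length vector $y$, the {\em mass} of
$S \subseteq I$ is $K(S)=\sum_{i \in S}2^{-y_i}$. Given a budget $k$,
we call $y$ {\em admissible} if
\begin{equation}\label{eq.adm}
K(I) \leq 1 \quad\text{and}\quad
W(y):=\sum_{i \in L,\; y_i \neq l_i} w_i \leq k ,
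\end{equation}
and {\em optimal} if it is admissible and of least cost. Our main question
is the case where all finite prices are $1$, and the problem of
\cite{LV06} is the case $k=0$. The $l_i$ need not satisfy Kraft's
inequality.

Let $N$ be the largest of $n$ and the $l_i$ ($i \in L$). If the
restrictions come from an earlier Huffman code for some of the words,
then $N=n$. A {\em step} is an arithmetic operation or comparison on costs,
prices, or binary fractions of $O(N)$ bits. For rational probabilities and
lengths written in unary, polynomially many steps take polynomial time.
Logarithms are binary.

{\bf Related Work:}
Package-merge \cite{LH90} extends to individual cost functions that are
nondecreasing and convex in the length \cite{FJ14}. A fixed charge for
leaving one particular length has neither property. The top-down dynamic
programs of \cite{GR98,Ba08,GXY08} record how many words have been placed
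and how much space remains. So does ours, but theirs rely on an optimal
code being sorted. The closest budgeted problem is soft length-limited
coding \cite{BGSS20}. Its penalty is the probability times a nondecreasing
function of the length that is common to all words, so sorting is again
preserved. Dynamic Huffman coding \cite{Kn85,SS26} restores optimality
with no budget on the number of changed lengths. The standard knapsack
recurrences apply to \eqref{eq.adm}, but their running time is polynomial
in $2^N$ or in the common denominator of the probabilities.
Lemma~\ref{lem.stubs} uses the merging of equal levels from \cite{LV06},
and is a relative of the Fibonacci bound of Katona and Nemetz \cite{KN76}.
Theorem~\ref{thm.words} adapts an idea of Erlebach et al.\ \cite{EJ07},
who proved that it is NP-hard to minimize the number of code words moved
to make room for a new one when all lengths are fixed.

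\section{Noiseless Coding under Breakable Restrictions}

Shannon's lower bound is obtained by attaching a multiplier to Kraft's
inequality. We can attach a second one to the budget. Scaling the $p_i$
does not change the optimal codes, so we allow arbitrary positive weights
$p_i$ and take the first multiplier to be $1$. For $\mu>0$ and positive
integers $z$, put
\[
f_i(z)=p_iz+2^{-z}+
\begin{cases}\mu w_i & \text{if } i \in L \text{ and } z \neq l_i,\\
0&\text{otherwise.}\end{cases}
\]
The cost of an admissible $y$ is $\sum_i f_i(y_i)-K(I)-\mu W(y)$.
This gives the following bound.

\begin{lemma}\label{lem.bound}
Every admissible $y$ costs at least $\sum_i \min_z f_i(z)-1-\mu k$.
Equality holds if and only if every $y_i$ minimizes $f_i$, $K(I)=1$, and
$W(y)=k$.
\end{lemma}

We use this bound in Section~\ref{sec.hard}. It does not solve our
problem, because it is linear in $k$ while the optimal cost need not be
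convex in $k$.

\begin{example}
Take probabilities $(0.6,0.15,0.1,0.1,0.05)$, restrictions $(2,3,2,2,3)$,
and unit prices. The optimal costs for $k=0,1,2,3$ are $2.2$, $2.2$,
$2.15$, $1.8$, so the third exception gains the most. An optimum for $k=2$
is $(2,2,2,3,3)$, which breaks the second restriction. The optimum for
$k=3$ is $(1,3,3,3,3)$, which obeys it again. Thus the exceptions cannot be
chosen one at a time.
\end{example}

\section{Optimal Code under Breakable Restrictions}

Suppose an admissible vector exists. Throughout this section, $y$ is the
lexicographically least optimal vector. A word $i \in L$ is {\em kept},
{\em shortened} or {\em lengthened} according as $y_i=l_i$, $y_i<l_i$ or
$y_i>l_i$. All words that are not kept, including the unrestricted ones,
are {\em free}. Changing the lengths of free words cannot increase $W(y)$.
To {\em restore} a word is to give it its prescribed length.

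\begin{lemma}\label{lem.depth}
We have $y_i \leq N$ for all $i$.
\end{lemma}
\begin{proof}
Suppose the greatest length $z$ exceeds $N$. A word of that length is free,
and $1-K(I)$ is a multiple of $2^{-z}$. If $K(I)<1$, we can decrease the
length of that word by one, contrary to optimality. If $K(I)=1$, the code
tree is a full binary tree with $n$ leaves, so $z \leq n-1$, again a
contradiction.
\end{proof}

\subsection{Free Stubs}

The $1$-bits of the space available to a set of words are the free stubs of
\cite{LV06}. We show that free words of comparable probabilities can fill
only a few patterns of stubs, even though the stubs may be far apart.

Given levels $h_1<\cdots<h_s$, put $d_r=h_{r+1}-h_r$ and
\[
Q_{s+1}=0,\qquad Q_s=1,\qquad Q_r=d_rQ_{r+1}+Q_{r+2}\quad (r<s).
\]
Let $\cZ$ consist of $0$ and all numbers
\[
c\,2^{-h_1}+\sum_{r=1}^s 2^{-h_r}
\quad\text{with integers } 0 \leq c<n,\;\;
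1 \leq h_1<\cdots<h_s \leq N,\;\; Q_1 \leq 2N .
\]
For $s \geq 2$ we have $1 \leq Q_2 \leq Q_1$, and $Q_1/Q_2$ is the
continued fraction $[d_1;d_2,\ldots,d_{s-1}]$. A rational number has at most
two such expansions. Hence there are $O(N^2)$ possible sequences $(d_r)$,
which Euclid's algorithm lists, and $|\cZ|=O(N^4)$.

\begin{lemma}\label{lem.stubs}
If $S$ is a set of free words whose probabilities are within a factor $N$
of each other, then $K(S) \in \cZ$.
\end{lemma}
\begin{proof}
Assume $S \neq \emptyset$, and scale so that its weights lie in $[1,N]$.
Regard each $i \in S$ as a one-node tree at level $y_i$. Set aside one
tree $T_1$ at the least level $h_1$. While two trees have their roots at
the same level $h>h_1$, join them under a root at level $h-1$. We end with
$T_1$, with $c<n$ further trees at level $h_1$, and with trees
$T_2,\ldots,T_s$ at levels $h_2<\cdots<h_s$ greater than $h_1$. Joining
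preserves mass, so it remains to prove $Q_1 \leq 2N$.

Let $P_r \geq 1$ be the weight of $T_r$, and let
$A_r=\sum_{q>r}d_{q-1}P_q$. Fix $r<s$. Move both $T_r$ and $T_{r+1}$ to
level $h_r+1$, and move each $T_q$ with $q \geq r+2$ to level $h_{q-1}$.
This does not increase the mass and involves only free words, so it cannot
decrease the cost. This gives the inequality below, and the equality holds
by definition:
\begin{equation}\label{eq.shift}
P_r \geq (d_r-1)P_{r+1}+A_{r+1},\qquad A_r=d_rP_{r+1}+A_{r+1}.
\end{equation}
We claim that $2P_r \geq Q_r$ and $2A_r \geq Q_r+Q_{r+1}$ for all $r<s$.
For $r=s-1$ we have $2P_r \geq 2\max(1,d_r-1) \geq d_r$ and
$2A_r \geq 2d_r \geq d_r+1$, as required. If the claim holds for $r+1$,
then \eqref{eq.shift} gives
\[
2P_r \geq (d_r-1)Q_{r+1}+Q_{r+1}+Q_{r+2}=Q_r,\qquad
2A_r \geq d_rQ_{r+1}+Q_{r+1}+Q_{r+2}=Q_r+Q_{r+1}.
\]
Since $T_1$ is a single word, $Q_1 \leq 2P_1 \leq 2N$. For $s=1$ this bound
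is trivial.
\end{proof}

\subsection{Reduction}

Let there be $t$ distinct finite prices. The words with one such price form
a {\em class}. Each class has up to two {\em pivots}:
\begin{itemize}
\item $u$ is its shortened word of greatest index, if there is a shortened
word;
\item $v$ is the word of least index among its lengthened words of greatest
prescribed length, if there is a lengthened word.
\end{itemize}
Restoring a pivot pays for breaking any other restriction in its class.

The {\em hub} of a class consists of its words $j \leq u$ with
$p_j \leq Np_u$. It contains $u$, and is empty if $u$ does not exist.
Words in no hub are {\em ordinary}. An ordinary word $j$ of a class
\begin{itemize}
\item {\em may rise} if $u$ exists and $p_j>Np_u$;
\item {\em may sink} if $v$ exists and either $l_j<l_v$, or $l_j=l_v$ and
$j \geq v$.
\end{itemize}
Unrestricted words may both rise and sink. Words of infinite price may do
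neither. These notions depend on $y$ only through the pivots. By the choice
of the pivots, every ordinary word $j$ satisfies:
\begin{align}
&\text{if $j$ may not rise, then } y_j \geq l_j; \label{eq.rise}\\
&\text{if $j$ may not sink, then } y_j \leq l_j. \label{eq.sink}
\end{align}
A word that may rise or sink can still be kept. The next lemma limits how
far out of order it can then be.

\begin{lemma}\label{lem.order}
Let $i<j$ be ordinary words. Suppose that $i$ is free or may rise, and that
$j$ is free or may sink. Then $y_i \leq y_j+4$.
\end{lemma}
\begin{proof}
Put $z=y_j$ and suppose $y_i \geq z+5$.

If $j$ is kept, its class has a pivot $v \neq j$. We claim that $l_v>z$ and
$v \neq i$. If $l_v>z$ fails, then $l_v=l_j=z$ and $v<j$, because $j$ may
sink. Exchanging the lengths of $v$ and $j$ then preserves mass and price,
does not increase the cost, and makes $y$ lexicographically smaller.
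So $l_v>z$. If $v=i$, restore $i$ and give $j$ length $z+1$. The price is
unchanged. The mass does not increase, since $2^{-l_v} \leq 2^{-z-1}$.
The cost changes by at most $p_j-p_i \leq 0$, and $y$ again becomes
lexicographically smaller. This proves the claim.

If $i$ is kept, its class has a pivot $u$ with $Np_u<p_i$. As $u$ is in a
hub, it differs from $i$ and $j$.

Now give both $i$ and $j$ length $z+2$. Restore $v$ if $j$ was kept, and
restore $u$ if $i$ was kept. The price does not increase. The new masses of
$i$, $j$ and $v$ total at most $2^{-z}$, the old mass of $j$, and restoring
$u$ decreases its mass. So the new vector is admissible. Word $i$ saves at
least $3p_i$ and word $j$ loses $2p_j \leq 2p_i$. Restoring $v$ loses
nothing, and restoring $u$ loses at most $Np_u<p_i$. The cost has
decreased, a contradiction.
\end{proof}

\subsection{Polynomial Solution}

We assign lengths by working through two lists. The first contains the
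ordinary words in order of index. The second contains, for $m=1,\ldots,N$
in turn, a marker followed by the hub words of prescribed length $m$.
A {\em stage} $\sigma$ consists of an initial segment of each list, so
there are $O(N^2)$ stages. A {\em move} extends one segment by one entry.
The words in the two segments are {\em done}, and the others are
{\em pending}. The {\em level} $m$ of a stage is the number of markers it
contains. Thus done hub words have $l_j \leq m$, and pending hub words have
$l_j \geq m$.

For a stage $\sigma$ of level $m$, define two sums:
\begin{itemize}
\item $\alpha=\sum 2^{-l_j}$ over the done ordinary words that may not rise
and have $l_j>m$;
\item $\beta=\sum 2^{-l_j}$ over the pending ordinary words that may not
sink and have $l_j<m-4$.
\end{itemize}
Let $\cZ_t$ be the set of sums of $t$ elements of $\cZ$, with repetition
allowed. Our candidates for the space remaining at $\sigma$ form the set
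$C(\sigma)$ of all $R \in [0,1]$ such that, for some $Z \in \cZ_t$,
\begin{equation}\label{eq.cand}
2^m(R+\alpha+Z) \text{ is an integer}\quad\text{and}\quad
|R-\beta-Z| \leq 17n\,2^{-m}.
\end{equation}
This set can be computed from the pivots, and has at most
$(34n+1)|\cZ|^t$ elements.

An optimal code may leave some space $\Delta=1-K(I)$ unused. We discard
this space one bit per level, and define
\[
R^*(\sigma)=K(\text{pending words})+(\Delta \bmod 2^{-m}).
\]
At the empty stage $R^*=1$. A move over a word $j$ decreases $R^*$ by
$2^{-y_j}$, and a move over a marker does not increase it.

\begin{lemma}\label{lem.path}
There is a sequence of moves from the empty stage to the full stage along
which every stage satisfies $R^*(\sigma) \in C(\sigma)$.
\end{lemma}
\begin{proof}
Let there be $g$ ordinary words. For $0 \leq r \leq g$, let $m_r$ be the
greatest $y_j$ among those of the first $r$ ordinary words that are free or
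may rise, or $0$ if there are none. Put $m_{g+1}=N$. This sequence is
nondecreasing, by Lemma~\ref{lem.depth}. When $r$ ordinary words are done,
move in the first list if $r<g$ and $m=m_{r+1}$, and otherwise in the
second. This reaches the full stage and maintains
$m_r \leq m \leq m_{r+1}$. Consider any stage on the way.

A done ordinary word with $y_j>m \geq m_r$ is kept and may not rise, so it
is counted in $\alpha$. Conversely, a word counted in $\alpha$ has $y_j>m$
by \eqref{eq.rise}. Hence $\alpha$ is exactly the mass of the done ordinary
words with $y_j>m$.

By Lemma~\ref{lem.order}, a pending ordinary word that is free or may sink
has $y_j \geq m_{r+1}-4 \geq m-4$. So a pending ordinary word with $y_j<m-4$
is kept and is counted in $\beta$. Conversely, a word counted in $\beta$
has $y_j<m-4$ by \eqref{eq.sink}. Hence $\beta$ is exactly the mass of the
pending ordinary words with $y_j<m-4$.

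Among the free hub words, let $Z'$ be the mass of the done ones with
$y_j>m$, and $Z''$ the mass of the pending ones with $y_j<m$.
Lemma~\ref{lem.stubs}, applied within each hub, gives
$Z:=Z'+Z'' \in \cZ_t$.

Done words not counted in $\alpha$ or $Z'$ have length at most $m$, and
$Z''$ is a multiple of $2^{-m}$. So, modulo $2^{-m}$,
\[
R^* \equiv -K(\text{done words}) \equiv -\alpha-Z' \equiv -\alpha-Z .
\]
Pending words not counted in $\beta$ or $Z''$ have length at least $m-4$.
So $0 \leq R^*-\beta-Z'' \leq (16n+1)2^{-m}$. Since
$0 \leq Z' \leq n2^{-m}$, both conditions in \eqref{eq.cand} hold.
\end{proof}

The algorithm tries all pivots and all sequences of moves, and rounds the
remaining space down to a candidate after each move. A table entry
$F[\sigma,R,b]$ holds the least cost found for the done words that leaves
space at least $R$. The vector $b$ counts the broken restrictions in each
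class.

\subsection*{Algorithm B}
\noindent{\bf Input:} Probabilities, restrictions, prices, and a budget $k$.

\smallskip\noindent
Perform Steps 1 and 2 for every choice of pivots, each pivot being a word
of its class or absent.

\smallskip\noindent{\bf Step 1:}
Form the two lists and the sorted sets $C(\sigma)$. At the empty stage set
$F[\sigma,1,0]:=0$. All other entries are $\infty$.

\smallskip\noindent{\bf Step 2:}
Visit the stages in order of size. Take each finite entry $F[\sigma,R,b]$
and each move $\sigma \rightarrow \sigma'$.
\begin{itemize}
\item If the move passes a marker, leave the space, the counts and the cost
unchanged.
\item If it passes a word $j$, try each length $z \in \{1,\ldots,N\}$, or
only $l_j$ if $w_j=\infty$. Subtract $2^{-z}$ from the space, add $p_jz$ to
the cost, and update the counts.
\end{itemize}
Round the space down to an element $R'$ of $C(\sigma')$, and abandon the
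attempt if there is none. With $b'$ the new counts, store the new cost and
a back pointer in $F[\sigma',R',b']$ if this improves that entry.

\smallskip\noindent{\bf Step 3:}
Over all choices of pivots, take a cheapest finite entry at the full stage
whose counts have total price at most $k$. Output a prefix code with the
lengths on its back pointers. If there is no such entry, output
``impossible''.

\smallskip\noindent{\bf end of Algorithm}

\begin{theorem}\label{thm.main}
If there are $t$ distinct finite prices, Algorithm B finds an optimal code,
or correctly reports that none is admissible, in $(O(N))^{7t+4}$ steps.
In particular, for every $k$, a best prefix code that breaks at most $k$
length restrictions can be found in $O(N^{11})$ steps.
\end{theorem}
\begin{proof}
The recorded space is nonnegative and never exceeds the space actually
left, so every output is admissible.

Now take the pivots of $y$ and the moves of Lemma~\ref{lem.path}. We claim
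that each stage on the way has an entry with $R \geq R^*(\sigma)$, with the
counts of $y$ on the done words, and with cost at most that of $y$ on the
done words. This holds at the empty stage. Given such an entry, make the
next move, using length $y_j$ if it passes a word $j$. Before rounding the
space is at least $R^*(\sigma')$. This remains true after rounding, because
$R^*(\sigma') \in C(\sigma')$. The claim follows, and at the full stage it
shows that the output is optimal.

There are at most $(n+1)^{2t}$ choices of pivots. For each there are
$O(N^2)$ stages, $(O(N))^{4t+1}$ candidates per stage, at most $(n+1)^t$
count vectors, and $N$ lengths to try. For a fixed move, count vector and
length, all roundings are done by one merge of two sorted lists. The
product is $(O(N))^{7t+4}$, which also covers Step~1.
\end{proof}

\subsection{Arbitrary Prices}

If prices differ by less than a factor of two, then restoring two words
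pays for breaking one. This lets us work with logarithmically many classes.

\begin{theorem}\label{thm.quasi}
For arbitrary positive integer or infinite prices and a budget $k \geq 2$,
the problem can be solved exactly in $N^{O(\log k)}$ steps.
\end{theorem}
\begin{proof}
Replace prices above $k$ by $\infty$. Let a class now consist of the words
with prices in an interval $[2^q,2^{q+1})$, so that there are
$t \leq 1+\log k$ classes. The pivots of a class are its two shortened
words of greatest index and two lengthened words of greatest prescribed
lengths, or as many of these as exist. All pivots are put in the hub.

If there are two shortened pivots $u<u'$, the hub also receives the words
$j \leq u$ of the class with $p_j \leq 2Np_u$, and the ordinary words of the
class with $p_j>2Np_u$ may rise. If there are two lengthened pivots, let $h$
be the smaller of their prescribed lengths; the ordinary words of the class
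with $l_j \leq h-2$ may sink. No other restricted word may rise or sink.

Lemma~\ref{lem.order} still holds, by the last paragraph of its proof with
two pivots restored in place of each one. The pivots are hub words, so they
differ from $i$ and $j$. The two shortened pivots lose at most $2Np_u<p_i$.
The two lengthened pivots need mass at most $2 \cdot 2^{-h} \leq 2^{-z-1}$.

Property \eqref{eq.rise} also holds, and \eqref{eq.sink} can fail only for
words with $l_j \in \{h-1,h\}$. The proof of Lemma~\ref{lem.path} therefore
needs two changes. First, the mass of the pending ordinary words with
$y_j<m-4$ is now $\beta-\beta'$, where $\beta'$ is the contribution of
lengthened words to $\beta$. Each class contributes $c2^{-h}$ to $\beta'$
for an integer $0 \leq c \leq 2n$. Second, each hub splits into at most
five sets to which Lemma~\ref{lem.stubs} applies: three single pivots, and
two sets covering the range $[p_u,2Np_u]$. So $Z \in \cZ_{5t}$.

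In \eqref{eq.cand} we accordingly allow $Z \in \cZ_{5t}$, and replace
$\beta$ by each of the at most $(2n+1)^t$ possible values of
$\beta-\beta'$. In Algorithm B we let $b \in \{0,\ldots,k\}$ be the total
price paid. Correctness follows as before, and the number of steps is
$(k+1)N^{O(1+\log k)}=N^{O(\log k)}$.
\end{proof}

\section{Hardness under Stronger Restrictions}\label{sec.hard}

\subsection{Many Prices}

Subset Sum asks whether some of the positive integers
$s_1,\ldots,s_\nu \leq k$ add up to $k$. It is NP-complete \cite{GJ79}.
Abboud et al.\ \cite{ABHS19} proved that, under the Strong Exponential Time
Hypothesis (SETH), for every $\epsilon>0$ there is a $\delta>0$ such that it
cannot be solved in time $O(k^{1-\epsilon}2^{\delta\nu})$. We encode it in
the equality case of Lemma~\ref{lem.bound}.

The function $pz+2^{-z}$ changes by $p-2^{-z-1}$ from $z$ to $z+1$. So its
only integer minimizer is $z$ when $2^{-z-1}<p<2^{-z}$, and its minimizers
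are $z-1$ and $z$ when $p=2^{-z}$.

\begin{theorem}\label{thm.price}
With prices and budget in binary, finding an optimal code is NP-hard.
Under SETH, for fixed $t \geq 2$ and $0<\epsilon<1$, instances with at most
$t$ distinct prices cannot be solved in time $N^{t-\epsilon}B^{O(1)}$, where
$B$ is the greatest bit length of an input number.
\end{theorem}
\begin{proof}
Take a Subset Sum instance, and use its target $k$ as the budget. Put
\[
g=\lceil \log(k+1)/t\rceil,\quad G=tg+2,\quad e=g+\lceil\log t\rceil,\quad
M=G+(\nu+1)(e+1),\quad a_i=M+G+i(e+1).
\]
Write $s_i=\sum_{r=0}^{t-1}s_{ir}2^{rg}$ with digits $0 \leq s_{ir}<2^g$.
We use Lemma~\ref{lem.bound} with $\mu=M2^{-G}$ and three kinds of words.

{\em Block} $i$ has $s_{ir}$ words of price $2^{rg}$ for each $r$, hence
between $1$ and $2^e$ words. Prescribe lengths in $[a_i,a_i+e]$ for them
with total mass $2^{-a_i}$, using a balanced full tree rooted at level
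$a_i$. A block word of price $w$ and prescribed length $l$ gets weight
\[
p=\frac{(M+1)2^{-z}-2^{-l}}{l-z},\qquad\text{where } z=G-\log w .
\]
Since $M+1 \leq l-z \leq 2M$, we have $2^{-z-1}<p<2^{-z}$. Since
$\mu w=M2^{-z}$, its function $f$ has $f(z)=f(l)$. So its minimizers are
exactly $z$ and $l$, and at length $z$ its mass is $w2^{-G}$.

The {\em partner} of block $i$ is an unrestricted word of weight
$2^{-a_i}$. Its minimizers are $a_i-1$ and $a_i$.

For each term $2^{-z}$ in the finite binary expansion of the positive
number $1-k2^{-G}-2\sum_i2^{-a_i}$, there is an unrestricted {\em filler}
of weight $\frac34 2^{-z}$. Its only minimizer is $z$.

Suppose every word takes a minimizer. Let $\phi_i \in [0,1]$ be the
fraction of the prescribed mass of block $i$ that belongs to its shortened
words; it is a multiple of $2^{-e}$. Let $\eta_i$ be $1$ if the partner has
length $a_i-1$, and $0$ otherwise. Then
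\[
K(I)=1+(W(y)-k)2^{-G}+\sum_i(\eta_i-\phi_i)2^{-a_i}.
\]
The last sum vanishes only if every term does. Indeed, a first nonzero term
has absolute value at least $2^{-a_i-e}$, and the later terms together have
less. So $K(I)=1$ and $W(y)=k$ force each block to be kept entirely or
shortened entirely, and the $s_i$ of the shortened blocks add up to $k$.
Conversely, a solution of the Subset Sum instance gives such a vector, by
shortening the chosen blocks and setting $\eta_i=\phi_i$. Thus the bound of
Lemma~\ref{lem.bound} is attained exactly when the instance is solvable.

We have $N=O(\nu tk^{1/t}+M)$. The weights have the common denominator
$2^{2M+2}(2M)!$, so $B$ is polynomial in $M$, also after normalization.
For $t=\lceil\log(k+1)\rceil$ the reduction takes polynomial time, which
proves NP-hardness. For fixed $t$, an algorithm as in the statement would
solve Subset Sum in time $k^{1-\epsilon/t}(\nu+\log k)^{O(1)}$, contrary to
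\cite{ABHS19}.
\end{proof}

\subsection{Prescribed Code Words}

So far a kept word could change its code word as long as the length stayed
the same. If it cannot, free stubs at the same level can no longer be
merged, and already unit prices are hard. As in \cite{EJ07}, we make the
code choose which subtrees to vacate.

\begin{theorem}\label{thm.words}
Given probabilities, a prefix code for some of the words, and $k$, it is
NP-hard to find a prefix code of least cost that changes at most $k$ of the
given code words.
\end{theorem}
\begin{proof}
We reduce from Exact Cover by 3-Sets \cite{GJ79}: given triples in
$\{1,\ldots,3q\}$, do $q$ of them cover this set? A {\em comb} of depth $D$
is a full binary tree with one leaf at each level $1,\ldots,D-1$ and two at
level $D$. For a triple $S$, obtain $T_S$ from the comb of depth $6q+1$ by
splitting the leaf at level $2e$ in two for each $e \in S$. It has
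$r=6q+5$ leaves. For $1 \leq e \leq 3q$, its leaves at levels at most $2e$
have mass $1-2\cdot 2^{-2e}$ if $e \in S$, and $1-2^{-2e}$ otherwise.

Let $H$ be the multiset of the $qr$ leaf levels of
$T_{\{1,2,3\}},\ldots,T_{\{3q-2,3q-1,3q\}}$. Take the tree $T_S$ for each
given triple. For each $z \in H$ take a comb of depth $r+1$, with its leaf
at level $z$ declared {\em vacant}. Add combs of depth $r+1$ without
vacancies until the number of trees is a power of two, $2^b$, and attach
the trees at the nodes of level $b$. Each nonvacant leaf is a given code
word, with probability $2^{-z}$ if its length is $z$. Add $q$ new words of
probability $2^{-b}$, and put $k=qr$. The probabilities sum to $1$.

The cost equals the entropy exactly when each word of probability $2^{-z}$
has length $z$. Suppose this is achieved with at most $k$ changes. The new
words occupy $q$ nodes at level $b$, and all given code words below these
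nodes must change. Each $T_S$ has $r$ such words and every other tree has
more. So the new words displace $q$ trees $T_S$, and nothing else changes.

Every proper ancestor of a vacant leaf is a prefix of an unchanged code
word. Hence the displaced words lie at or below vacant leaves. For each
$e$, the mass of the displaced words of length at most $b+2e$ is therefore
at most that of the vacant leaves at levels at most $b+2e$. Exactly one of
the triples defining $H$ contains $e$, so by the mass formula some displaced
triple contains $e$. The $q$ displaced triples thus form a cover.

Conversely, the leaf levels of the trees of an exact cover form the multiset
$H$. Their words can be moved to the vacant leaves without changing length,
which attains the entropy with $k$ changes.
\end{proof}

\end{document}
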